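# A Short Proof of the Guarantee for Online Algorithm Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Streeter and Smith gave an online algorithm that learns to schedule heuristics using Boolean features of the instances. On the instances that have any given feature, its expected CPU time is at most 4 times that of the best schedule for those instances, plus $O(n^{3/4})$. Their proof relies on an earlier analysis of the online greedy algorithm, which in turn relies on the histogram argument for min-sum set cover. We prove the theorem from first principles. The factor 4 comes from one union bound and one summation by parts, applied to a single instance. The resulting bound has explicit constants, and retuning the parameters lowers the additive term to $O(n^{2/3})$.

## 1 Introduction

Heuristics for a hard problem tend to succeed on different instances, so it often pays to divide CPU time among several of them. A good division can be learned as the instances arrive, and it may depend on their features. The main theorem of Streeter and Smith [14, Theorem 3] says that their algorithm $\mathbf{OG}^{se}$ learns such a division for all features at once.

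The proof printed in [14] is brief because it imports the factor 4 from Streeter and Golovin [12]. The argument there compares two histograms, extends the comparison to a greedy algorithm that makes errors, and then represents an entire online run as one such greedy run.

We replace this chain with a direct calculation. The idea is to compare step $t$ of the algorithm with the first $t/2$ time units of the competing schedule. This pairing does not depend on the instance or on the algorithm's progress. It therefore yields a linear inequality with fixed coefficients, which can be summed over any set of instances.

### 1.1 Formal setup

Let $\mathcal H$ be a set of $k$ heuristics. A run of $h$ on instance $x$ needs a possibly random time $T(h,x)\in\{1,2,\dots\}\cup\{\infty\}$ to solve it. Distinct runs are independent.

**Definition (schedule).** *An action is a pair $(h,\tau)\in\mathcal H\times\mathbb R_{>0}$, which gives $\tau$ time units to $h$. A schedule is a sequence of actions.*

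Each heuristic has a fixed execution model. In the *restart* model, each of its actions begins a fresh run. In the *suspend-and-resume* model, its actions continue a single run. We write $|P|$ for the total duration of a schedule $P$, and $P+a$ for $P$ followed by action $a$. Let $T(S,x)$ be the time at which $S$ solves $x$, or $\infty$ if it never does.

As in [14], execution is capped at a positive integer $B$. Define
$$c(S,x)=\mathbb E\,[\min\{B,T(S,x)\}],$$
where the expectation is over the heuristics' random bits only.

The instances $x_1,\dots,x_n$ form an arbitrary fixed sequence. There are $M$ features, and $F_i$ is the set of those that are true for $x_i$. Let $I_j=\{i: j\in F_i\}$ and $n_j=|I_j|$. Instances with no true feature play no role and are ignored. Let $T_i$ be the CPU time that the algorithm spends running heuristics on $x_i$, including exploration.

### 1.2 Summary of results

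Theorem 3 of [14] states that, for constant $B$, $k$ and $M$ and for every feature $j$,
$$\mathbb E\Big[\sum_{i\in I_j}T_i\Big]\le 4\min_S\sum_{i\in I_j}\mathbb E\,[T(S,x_i)]+O(n^{3/4}).\tag{1}$$

We describe the algorithm in §2, where we also prove the standard facts about its subroutines. The new argument is Lemma 2 in §3. In §4 we sum that lemma over $I_j$ to obtain (1). No outside theorem is used.

## 2 Background

The constructions in this section are from [1, 12, 13, 14].

### 2.1 Gains and their estimates

Fix an integer horizon $K\ge B$, independent of $n$. The reader may take $K=B$ throughout.

**Definition (survival and gain).** *Instance $x$ survives an execution of $P$ if $|P|<K$ and $P$ does not solve $x$. Let $q_x(P)$ be the probability of this event. The gain of $a=(h,\tau)$ after $P$ is*
$$g_x(P,a)=\frac{q_x(P)-q_x(P+a)}{\tau}\in[0,1].$$

The horizon settles a detail that [14] leaves implicit, namely the feedback for a schedule that overruns the cap. With $K=B$, reaching the cap ends the instance, just as it does in the cost $c$, and exploration takes the $O(B\log B)$ time per heuristic specified in [14]. With $K=B^2+1$, the length condition never applies to the gains that our proof uses, so they are the uncapped gains of [12]. The same proof covers both.

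To *explore* $x$, make $K$ independent sample runs of each heuristic, stopping the $r$-th at time $\lfloor K/r\rfloor$. This takes time at most $C=kK(1+\ln K)$.

Suppose $P$ has integer durations and $|P|<K$. For each $h$, sort the lengths of the runs of $h$ in $P$ in decreasing order. The $r$-th length is at most $\lfloor K/r\rfloor$, so we know whether the $r$-th sample run of $h$ finishes within it. Put $\hat q(P)=1$ if no sample run finishes within its assigned length. Put $\hat q(P)=0$ otherwise, and also when $|P|\ge K$.

Since runs are independent, $\mathbb E[\hat q(P)]=q_x(P)$. Appending an action decreases none of the sorted lengths, so $\hat q(P+a)\le\hat q(P)$. Write $S|_s$ for $S$ cut off at time $s$. For integer durations, it follows that
$$\hat g(P,a)=\frac{\hat q(P)-\hat q(P+a)}{\tau}\in[0,1],\qquad \hat c(S)=\sum_{s=0}^{B-1}\hat q(S|_s)\in[0,B]$$
are unbiased estimates of $g_x(P,a)$ and $c(S,x)$.

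### 2.2 The online algorithm

By a *learner* we mean the sleeping experts algorithm of Blum and Mansour [1], with rate $\eta>0$ and $\beta=e^{-\eta}$. Every expert starts with weight 1. In each round, the learner draws an awake expert from the distribution $p$ proportional to the awake weights. It then receives a loss $\ell(e)\in[0,1]$ for each awake expert $e$, and multiplies the weight of $e$ by
$$\exp\big(\eta(\beta\bar\ell-\ell(e))\big),\qquad\text{where }\bar\ell=\sum_e p(e)\ell(e).$$
When all experts wake together, this is ordinary randomized weighted majority.

---

**Algorithm $\mathbf{OG}^{se}$**

A learner $\mathcal E$ has the features as its experts, with $j$ awake on $I_j$. Each feature $j$ also owns $L\ge B$ learners, called *slots*, which form its copy of the online greedy algorithm **OG**. Their experts are the actions in $A=\mathcal H\times\{1,\dots,B\}$, all awake on $I_j$.

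In round $i=1,\dots,n$:

1. Each $j\in F_i$ builds a schedule, starting from the empty schedule $P_0$. For $t=1,\dots,L$, its slot $t$ draws an action $a_t=(h_t,\tau_t)$. With probability $1/\tau_t$ set $P_t=P_{t-1}+a_t$, and otherwise set $P_t=P_{t-1}$. Let $S_{i,j}=P_L$.

2. $\mathcal E$ draws $j_i\in F_i$. Execute $S_i=S_{i,j_i}$ for at most $B$ time units.

3. With probability $\gamma$, explore $x_i$. In that case, slot $t$ of each $j\in F_i$ receives the losses $1-\hat g(P_{t-1},a)$ for $a\in A$, and $\mathcal E$ receives the losses $\hat c(S_{i,j})/B$ for $j\in F_i$. Otherwise all losses are 0.

---

Every learner has at most $N=\max\{M,kB\}$ experts, and one bound serves for all of them.

**Lemma 1.** *Fix one of the learners. Let $e_i$ be its draw in round $i$, and let $y_i(e)$ be the loss that expert $e$ would receive if round $i$ explored. If $e$ is awake exactly on $I_j$, then*
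$$\sum_{i\in I_j}\mathbb E\,[y_i(e_i)-y_i(e)]\le R_j:=\frac{\ln N}{\eta\gamma}+\eta n_j .$$

*Proof.* By convexity and the inequality $1-\beta\ge\eta\beta$, in every round
$$\sum_{e'}p(e')\beta^{\ell(e')}\le1-(1-\beta)\bar\ell\le\exp(-\eta\beta\bar\ell).$$
Hence the total weight never increases, and the final weight of $e$ is at most $N$. Taking logarithms,
$$\sum_{i\in I_j}\big(\beta\bar\ell_i-\ell_i(e)\big)\le\frac{\ln N}{\eta}.$$

The vector $y_i$ is determined by the sample runs and by schedules built before $e_i$ is drawn. Given the earlier rounds, $y_i$, $e_i$ and the exploration coin are therefore independent. Thus $\mathbb E[\bar\ell_i]=\gamma\,\mathbb E[y_i(e_i)]$ and $\mathbb E[\ell_i(e)]=\gamma\,\mathbb E[y_i(e)]$. Take expectations, divide by $\gamma$, and use $(1-\beta)y_i(e_i)\le\eta$. □

## 3 Analyzing a Single Instance

Fix any competing schedule $S$. For $t=1,\dots,B$, form a list $D_t$ with one action for each run in $S|_{t/2}$, merging the pieces of a suspend-and-resume run. Round the durations down to integers and discard the zeros.

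The actions of $D_t$ lie in $A$, and their durations sum to at most $t/2$. Since running times are positive integers, $D_t$ fails to solve an instance $x$ with probability at most $\Pr[T(S,x)>t/2]$. Note that $D_t$ depends only on $S$ and $t$.

**Lemma 2.** *Let $x$ be an instance, and let $P_0,\dots,P_L$ be built as in step 1, with any rule for drawing the actions $a_t$. Put*
$$r_t(a)=\mathbb E\,[g_x(P_{t-1},a)-g_x(P_{t-1},a_t)].$$
*Then*
$$\mathbb E\,[c(P_L,x)]\le4\,c(S,x)+2\sum_{t=1}^B\ \sum_{a=(h,\tau)\in D_t}\tau\,r_t(a).$$

*Proof.* Write
$$u_t=\mathbb E[q_x(P_t)],\qquad U=\sum_{t=1}^Bu_{t-1},\qquad \varepsilon_t=\sum_{a=(h,\tau)\in D_t}\tau\,r_t(a).$$

*The cost.* Suppose $x$ does not survive $P_B$, and let $P_t$ be the first prefix that it does not survive. Either $P_t$ solves $x$ or $|P_t|\ge B$, so the capped time is at most $|P_t|$. In all cases, then,
$$\min\{B,T(P_L,x)\}\le\sum_{t=1}^B\big(|P_t|-|P_{t-1}|\big)\,\mathbf 1[x\text{ survives }P_{t-1}]+B\,\mathbf 1[x\text{ survives }P_B].$$
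Given $P_{t-1}$, its outcome on $x$, and $a_t$, slot $t$ adds expected duration $\tau_t\cdot(1/\tau_t)=1$. Hence
$$\mathbb E\,[c(P_L,x)]\le U+Bu_B.\tag{2}$$

*The union bound.* Fix a schedule $P$, and couple the executions of $P$, $D_t$ and each $P+a$ with $a\in D_t$. Each suspend-and-resume heuristic uses one random seed throughout. Each occurrence of a restart action in $P$ or $D_t$ has its own seed, which it keeps in $P+a$.

If action $a$ solves $x$ in $D_t$, then $P+a$ solves $x$, because the corresponding run gets at least as far. So whenever $x$ survives $P$, either $D_t$ fails or, for some $a\in D_t$, $x$ survives $P$ but not $P+a$. This gives
$$q_x(P)\le\Pr[T(S,x)>t/2]+\sum_{a=(h,\tau)\in D_t}\tau\,g_x(P,a).\tag{3}$$

Since $a_t$ is appended with probability $1/\tau_t$,
$$\mathbb E\,[g_x(P_{t-1},a_t)]=u_{t-1}-u_t\ge0 .$$
Set $P=P_{t-1}$ in (3), take expectations, and use $|D_t|\le t/2$:
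$$u_{t-1}\le\Pr[T(S,x)>t/2]+\frac t2\,(u_{t-1}-u_t)+\varepsilon_t.\tag{4}$$

*The sum.* At most $2\min\{B,T(S,x)\}$ of the indices $t\in\{1,\dots,B\}$ satisfy $T(S,x)>t/2$. The probabilities in (4) therefore sum to at most $2c(S,x)$. Also $\sum_{t=1}^Bt(u_{t-1}-u_t)=U-Bu_B$. Summing (4) yields
$$U\le2c(S,x)+\tfrac12(U-Bu_B)+\sum_{t=1}^B\varepsilon_t,$$
that is,
$$U+Bu_B\le4c(S,x)+2\sum_{t=1}^B\varepsilon_t.$$
Together with (2), this proves the lemma. □

## 4 Summing over Instances

**Theorem 1.** *For all $L\ge B$, $\eta>0$ and $\gamma\in(0,1]$, every feature $j$ and every schedule $S$, algorithm $\mathbf{OG}^{se}$ satisfies*
$$\mathbb E\Big[\sum_{i\in I_j}T_i\Big]\le4\sum_{i\in I_j}c(S,x_i)+2B^2\Big(\frac{\ln N}{\eta\gamma}+\eta n_j\Big)+\gamma Cn_j.$$
*In particular, (1) holds for the exploration probability $\gamma=\Theta(n^{-1/4})$ of [14] and the usual rate $\eta=\Theta(n^{-1/2})$.*

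*Proof.* Let $r^i_t(a)$ be the quantity $r_t(a)$ of Lemma 2 for the schedule that feature $j$ builds in round $i$. Because $\hat g$ is unbiased, Lemma 1 for slot $t$ says that $\sum_{i\in I_j}r^i_t(a)\le R_j$ for every $a\in A$. The lists $D_t$ are the same in every round, and $|D_t|\le t/2$. Summing Lemma 2 over $I_j$ therefore gives
$$\sum_{i\in I_j}\mathbb E\,[c(S_{i,j},x_i)]\le4\sum_{i\in I_j}c(S,x_i)+R_j\sum_{t=1}^Bt.$$
Because $\hat c$ is unbiased, Lemma 1 for $\mathcal E$ gives
$$\sum_{i\in I_j}\mathbb E\,[c(S_i,x_i)]\le\sum_{i\in I_j}\mathbb E\,[c(S_{i,j},x_i)]+BR_j.$$
The stated bound follows from $\mathbb E[T_i]\le\mathbb E[c(S_i,x_i)]+\gamma C$ and $B+\sum_{t=1}^Bt\le2B^2$. It implies (1) because $c(S,x)\le\mathbb E[T(S,x)]$ and $n_j\le n$. □

Theorem 1 gives somewhat more than (1). The competing schedule is charged only its capped time. Choosing $\gamma=\eta=n^{-1/3}$ makes the additive term $O(n^{2/3})$. Taking a single feature that is always true recovers the guarantee for **OG** quoted as Theorem 2 in [14].

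The proof uses the learners only through the conclusion of Lemma 1. Any of them may be replaced by another algorithm with expected regret $O(\sqrt n)$ against adaptively chosen losses. Dividing that regret by $\gamma=\Theta(n^{-1/4})$ gives the conclusion of Lemma 1 with $O(n^{3/4})$ in place of $R_j$, so (1) still holds.

## 5 Related Work

### 5.1 Histogram arguments

Feige, Lovász and Tetali [4] proved that the greedy algorithm is a 4-approximation for min-sum set cover. They shrink a histogram for the greedy solution by a factor of 2 in each direction and fit it inside a histogram for the optimum. Later generalizations, including those of Happach *et al.* [7] and Szyfelbein [15], use the same method. In these proofs, the time at which the optimum is examined depends on the ratio of the uncovered mass to the current greedy gain. That ratio is nonlinear in the instances.

The closest earlier work is that of Streeter and Golovin [12], specialized to portfolios in [11]. Three parts of that route to (1) are unnecessary here.

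1. *The histogram argument and its extension to additive errors.* Summing (4) gives the factor 4 and the error term together.
2. *The reduction from online to offline.* In [12], a slot's choices over all rounds are treated as one "meta-action" for an averaged problem. Lemma 2 applies directly to the random schedule of a single round.
3. *The tail bound on the schedule's length.* In [12], about $B\ln n$ slots are used so that the schedule is unlikely to end early. Here the boundary term $Bu_B$ from summation by parts pays for that event, and $B$ slots suffice.

### 5.2 Linear programming arguments

Inequality (3) is a form of the standard greedy inequality of Nemhauser, Wolsey and Fisher [10]. The offline factor 4 has also been derived by linear programming duality, in the conference version of [4] and by Munagala *et al.* [9]. The analysis of local search in [9] combines local optimality conditions linearly, and is related in spirit to Lemma 2. We know of no earlier analysis of **OG** along these lines.

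Fotakis *et al.* [5] and Gergatsouli and Tzamos [6] approach online min-sum set cover through convex relaxation and rounding, and the latter attain the factor 4. Their algorithms learn permutations, and their results do not cover $\mathbf{OG}^{se}$.

### 5.3 Learning with experts

The potential argument in Lemma 1 is that of Blum and Mansour [1]. Learning from a random fraction of the rounds is the label efficient setting studied by Cesa-Bianchi *et al.* [3], where $n^{2/3}$ is the familiar rate once each observation has a price. The exploration procedure follows Streeter, Golovin and Smith [13]. Blum and Lykouris [2] also use sleeping experts to obtain guarantees on overlapping groups. We claim no novelty for these ingredients.

## 6 Conclusions

We have given a self-contained proof of the guarantee for $\mathbf{OG}^{se}$. It rests on three observations.

1. Pairing slot $t$ with time $t/2$ of the competing schedule produces the factor 4 by summation by parts.
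2. The boundary term of that summation covers the cost of leaving an instance unsolved.
3. The remaining error is a fixed nonnegative combination of the slots' regrets, so it can be summed over the instances that share a feature.
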